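# The Price of a Discontinuity: Margin-Free Identification in Multi-Fidelity Tree Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-fidelity tree bandit, a probe of cost $c_p$ returns the noisy reward of a random leaf under a node, and an evaluation of cost $c_\ell\ge c_p$ returns that of a chosen leaf. For piecewise tree-Lipschitz rewards, Jerge and Jana (2026) bound the fixed-budget identification error under a detectability margin, paying for leaf evaluations at every discontinuity. We prove a bound that holds on every instance, has no error floor, and includes the cost of detection. It lowers the price of a penultimate cell with gaps $\Delta_x$ from $c_\ell\sum_x\Delta_x^{-2}$ to
$$\min\Big\{c_\ell\sum_x\Delta_x^{-2},\ c_p\prod_x\Delta_x^{-2}\Big\}.$$
For fixed branching factor and noise level, this function of the gaps is optimal up to constants. We also show that the cost of searching the smooth part is necessary up to a factor of the depth, answering a question left open in that work. When the optimum lies at a detectable discontinuity, our results determine the minimax budget up to logarithmic factors.

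## 1 Introduction

Model selection and test-time search often involve more candidates than can be evaluated. When the candidates form a tree, a cheap sample from a subtree can stand in for expensive evaluations of its leaves. This works if the average of a subtree is close to its maximum, and it can fail at a discontinuity.

The CANOPY algorithm of Jerge and Jana (2026) flags the cells that violate smoothness and evaluates their leaves. With $N$ leaves, $K$ discontinuities and budget $B$, their identification theorem states
$$\mathbb P(\text{error})\le\delta_{\rm det}+\widetilde O(N)e^{-\kappa B/H_{\rm edge}},\qquad H_{\rm edge}=c_0+\sum_{k=1}^Kc_\ell h_k. \tag{1}$$
Here $c_0$ is the probe cost of searching the smooth part, and $h_k$ is the hardness of the cell containing the $k$-th discontinuity. The theorem assumes that every violation is detectable by a margin. The detector fails with probability $\delta_{\rm det}$, and its cost is not part of $H_{\rm edge}$. Their lower bound treats a single cell and leaves the necessity of $c_0$ open. We ask what a discontinuity must cost when both fidelities are used well.

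**Contributions.** First, we give a certificate for the best mean in a penultimate cell that uses only probes. Its cost depends on the product of the cell's gaps (Theorem 1). Second, we build on it an algorithm whose error is exponentially small on every instance (Theorem 2). The algorithm is not told $K$, the gaps, or a margin. Third, we prove lower bounds for the leaf, structural, per-discontinuity and detection costs (Theorem 3).

**Overview of the gain.** Take a binary tree with a constant margin, in which $K$ penultimate violation cells compete for the optimum at gap $\Delta$. Then $H_{\rm edge}$ is at least of order $Kc_\ell/\Delta^2$. Up to logarithmic factors, our algorithm needs budget $(c_\ell+Kc_p)/\Delta^2$. An algorithm that knows these parameters needs $c_\ell+Kc_p/\Delta^2$, and this is optimal (Corollary 2).

## 2 Background

**Optimistic tree search.** Hierarchical bandits refine the cell with the largest upper confidence bound (Bubeck et al., 2011). The bound needs to be valid only on cells that contain the optimum (Munos, 2011; Grill et al., 2015). We apply this observation to detection, since missing a violation away from the optimum does no harm.

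**Unlabeled samples.** A probe of a penultimate cell is a draw from a Gaussian mixture with equal weights. The component means can be recovered from moments through Newton's identities, at rates that depend on how they cluster (Hundrieser et al., 2025). Probes cannot tell which leaf of a cell is best, as Jerge and Jana observe. They can still tell how good that leaf is, which suffices to discard the cell.

## 3 Theory

We fix the model, describe the algorithm and its two statistical routines, and then state the guarantees. Full proofs are in the appendices.

### 3.1 Notation and Preliminaries

**The tree.** The tree is complete and $b$-ary, with depth $D$ and $N=b^D$ leaves. A *cell* is an internal node, identified with its set of leaves. A *bottom cell* has level $D-1$. The means $\mu(x)\in[0,1]$ have a unique maximizer $x^\star$, with value $\mu^\star$ and parent $u^\star$.

Put $\Delta_x=\mu^\star-\mu(x)$. Let $\Delta$ be the smallest positive gap, and let $\Delta_{\rm sib}\ge\Delta$ be the smallest gap of a sibling of $x^\star$. For a cell $v$, let $f(v)$ and $s(v)$ be the mean and standard deviation of $\mu$ at a uniform leaf of $v$, and put $g(v)=\mu^\star-f(v)$.

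**Feedback.** Evaluating a leaf $x$ costs $c_\ell$ and returns $\mu(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Probing a cell costs $c_p\in(0,c_\ell]$ and does the same at a uniform leaf of the cell, whose identity is hidden. The noise level $\sigma>0$ is known. Constants $C,c,\kappa$ depend only on $b$ and $\sigma$, and logarithms are binary.

**Violations.** As in CANOPY, the learner has a floor $a(v)=a_\ell=\min\{1,Lb^{-\ell}\}$ for cells of level $\ell$, where $L>0$. A cell $v$ is *smooth* if $\mu$ oscillates by at most $a(w)$ on every cell $w\subseteq v$. Otherwise it is a *violation cell*, and so are its ancestors. An instance has at most $K$ discontinuities if some set of $K$ leaves meets every violation cell.

A cell is *$\gamma$-visible* if $s(v)\ge a(v)+\gamma$. Reading within-cell spread as standard deviation, the *margin assumption* of Jerge and Jana says that every violation cell is $\gamma$-visible.

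**Plans.** Let $\gamma\in(0,1]$ and $r\in\{0,\dots,D\}$. A cell is *$(\gamma,r)$-covered* if its level is less than $r$, or if it or one of its $r$ nearest ancestors is $\gamma$-visible. We use two kinds of *plan* $\alpha$:

- $(\mathsf{jump},\gamma,r)$ is *admissible* if every cell containing $x^\star$ is covered.
- $(\mathsf{smooth},\gamma,r)$ is *admissible* if $u^\star$ is smooth and every violation cell containing $x^\star$ is covered.

The plan $(\mathsf{jump},1,D)$ is always admissible. Under the margin assumption, one of the two plans with parameters $(\gamma,0)$ is admissible.

**Complexity.** Define the price of a bottom cell $u\ne u^\star$ and the price of a test by
$$\pi(u)=\min\Big\{c_\ell\sum_{x\in u}\Delta_x^{-2},\ c_p\prod_{x\in u}\Delta_x^{-2}\Big\},\qquad \tau(\gamma)=\min\{c_\ell\gamma^{-2},\ c_p\gamma^{-4}\}.$$
Both are at least $c_p$. We need three sets of cells:

- $\mathcal O_r$ contains the cells of level less than $r$ and those whose $r$-th ancestor is a violation cell. A cell is its own $0$-th ancestor. Thus $|\mathcal O_r|\le(K+1)b^rD$ and $|\mathcal O_0|\le KD$.
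- $\mathcal A=\{v:g(v)\le3a(v)\}$ is the set of near-optimal cells.
- $\mathcal V_r$ contains the root and the cells whose parent is in $\mathcal O_r\cup\mathcal A$.

The detection cost and the structural cost are
$$T=(1+|\mathcal O_r|)\,\tau(\gamma)\log^3(2/\gamma),\qquad S_r=c_p\sum_{v\in\mathcal V_r}\max\{a(v),g(v)\}^{-2}.$$
Write $\Pi(\mathcal U)$ for the sum of $\pi(u)$ over bottom cells $u\in\mathcal U\setminus\{u^\star\}$. Finally, set
$$G(\alpha)=\begin{cases}T+\Pi(\mathcal O_r)&\text{for a jump plan},\\ T+S_r+\Pi(\mathcal A)&\text{for a smooth plan},\end{cases}\qquad H(\alpha)=\frac{c_\ell}{\Delta^2}+G(\alpha).$$

### 3.2 The Search Algorithm

The routine $\mathrm{Search}(\alpha,q,z)$ takes a plan, an integer $q\ge0$ and a confidence parameter $z\ge1$. It tries to return $u^\star$. Every test and stage below uses fresh samples.

**Tracing.** Test the root with the detector of Lemma 1. A tested cell is *open* if its level is less than $r$, or if it or one of its $r$ nearest ancestors was flagged. Recursively test all cells that are children of open cells.

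Under a jump plan, activate the open bottom cells with type *fine*. If there are none, return nothing. Under a smooth plan, activate with type *coarse* every tested cell that is a bottom cell or is not open.

**Stages.** A newly activated cell has index $U=+\infty$. It then goes through stages $k=0,1,\dots$, each of which resets its index.

- A coarse stage averages $\lceil Cz4^k\rceil$ probes into $\hat f$ and sets $U=\hat f+2^{-k}+a(v)$.
- A fine stage sets $U$ to the certificate of Theorem 1 with $\varepsilon=2^{-k/2}$. Let $\varepsilon'=(c_\ell/(c_p2^k))^{1/2}$. If $\varepsilon'\le1$, the stage also evaluates each leaf of the cell $\lceil Cz/\varepsilon'^2\rceil$ times and replaces $U$ by $\min\{U,\max_x\hat\mu(x)+\varepsilon'\}$.

Fine stage $k$ costs at most $Czc_p2^k$.

**Descent.** Repeatedly select an active cell $v$ of largest index and apply the first rule that fits.

1. If $v$ is coarse and its last stage $k$ had $2^{-k}\le a(v)$, replace it by its children as new coarse cells. If it is a bottom cell, reactivate it as a new fine cell instead.
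2. If $v$ is fine and its last stage was $q$, return $v$.
3. Otherwise run the next stage of $v$.

**Removing the parameters.** For each plan with $\gamma=2^{-j}$, $j\ge0$, and each $q\ge0$, put
$$\omega=\frac1{18(q+1)^2(j+1)^2(r+1)^2},\qquad z=\frac{\omega B}{C_2c_p2^q},$$
with $C_2$ from Proposition 1 in Appendix B. Execute the finitely many searches with $z\ge1$ in increasing order of $\omega$. Abort a search before it spends more than $\omega B$.

Whenever a search returns a cell, hold a *race* among its $b$ leaves and the current champion leaf, if there is one. Each is evaluated $\lfloor\omega B/((b+1)c_\ell)\rfloor$ times, and the empirical best becomes the champion. Skip the race if this number is zero. Output the last champion, or any leaf if there is none. The total cost is at most $2B\sum\omega\le\frac{4}{18}(\pi^2/6)^3B<B$.

### 3.3 Certifying a Cell from Probes

**The maximum.** For a bottom cell $u$, consider the polynomial
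$$P_u(\zeta)=\prod_{x\in u}\big(\zeta-e^{\mathrm i\mu(x)}\big).$$
If $X$ is a probe of $u$, the $k$-th power sum of its roots equals $be^{k^2\sigma^2/2}\,\mathbb Ee^{\mathrm ikX}$. Estimate these sums for $k=1,\dots,b$ by sample averages, and project each estimate onto the disc of radius $b$. Newton's identities turn the estimates into a monic polynomial $\hat P$. The certificate is
$$\hat M=\max\{\theta\in[0,1]:|\hat P(e^{\mathrm i\theta})|\le\varepsilon\},$$
with $\hat M=0$ if the set is empty.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $z\ge1$. With $\lceil Cz/\varepsilon^2\rceil$ probes and probability at least $1-e^{-z}$,*
$$\hat M\ge\max_{x\in u}\mu(x)\qquad\text{and}\qquad\prod_{x\in u}\big(\hat M-\mu(x)\big)\le2^{b+1}\varepsilon .$$

The slack after $n$ probes is therefore $O((z/n)^{1/(2b)})$, and it is $O((z/n)^{1/2})$ when the top leaf is well separated. The log-sum-exp bound in CANOPY applies to cells of any size, but for a fixed temperature its slack does not vanish.

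**The detector.** A variance test uses probes, and a pairwise comparison test uses leaves. We run whichever is cheaper.

**Lemma 1.** *For $\gamma\in(0,1]$ and $z\ge1$, there is a test of cost at most $Cz\tau(\gamma)\log^3(2/\gamma)$ that flags a smooth cell with probability at most $e^{-z}$ and misses a $\gamma$-visible cell with probability at most $e^{-z}$.*

### 3.4 Guarantees

**Fixed-budget identification.** Our main result makes no assumption on $\mu$ beyond a unique best leaf.

**Theorem 2.**

*(a) For every budget $B$ and every admissible plan $\alpha$, the algorithm of Section 3.2 satisfies*
$$\mathbb P(\hat x\ne x^\star)\le CN\Lambda\exp\Big(-\frac{\kappa B}{\Lambda H(\alpha)}\Big),\qquad\Lambda=(r+1)^2\log^2\frac2\gamma\,\log^2\frac{2H(\alpha)}{c_p}.$$

*(b) Given an admissible plan $\alpha$ and a number $\bar H\ge c_\ell\Delta_{\rm sib}^{-2}+G(\alpha)$, one search followed by one race achieves*
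$$\mathbb P(\hat x\ne x^\star)\le CN\log(2\bar H/c_p)\exp(-\kappa B/\bar H).$$

*Remark.* The active cell containing $x^\star$ always has index at least $\mu^\star$. Any other fine cell is therefore abandoned once either fidelity pushes its index below $\mu^\star$, which produces the minimum in $\pi(u)$. Part (b) is the direct counterpart of (1), whose proof uses the margin to size the detector and the complexities to split the budget.

To compare the bounds, recall that $h_k=\sum_{x\in C_k}\sigma^2/\max(\Delta_x,\Delta)^2$, where $C_k$ is the flagged cell containing the $k$-th discontinuity. The structure-blind complexity is $H_{\rm blind}=c_\ell\sum_{x\ne x^\star}\sigma^2/\Delta_x^2$.

**Corollary 1.** *On every instance, $H(\mathsf{jump},1,D)\le4\sigma^{-2}H_{\rm blind}$. If the margin assumption holds and $u^\star$ is a violation cell, then*
$$H(\mathsf{jump},\gamma,0)\le\sigma^{-2}\sum_{k}c_\ell h_k+(1+KD)\tau(\gamma)\log^3(2/\gamma).$$

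The last term is the detector's cost, which (1) does not charge. No structural term appears in this case.

If the margin assumption holds and $u^\star$ is smooth, then $S_0$ plays the role of $c_0$, with the cost of the descent included. When $\mathcal A$ has $O(a_\ell^{-d})$ cells at level $\ell$, we have $S_0=O(c_pD(\Delta^{-d-2}+K\Delta^{-2}))$, because $\Delta\le a_{D-1}$. Here $H$ also contains a leaf term and $\Pi(\mathcal A)$. These are absent from (1) at $K=0$, and parts (a) and (c) below show that such terms must be added to it.

**Lower bounds.** A family of instances *requires* budget $H_0$ if every algorithm with budget at most $cH_0$ errs with probability at least $1/4$ on some member. The algorithm may be designed for the family.

**Theorem 3.** *In (c) and (d), assume $L\le1/(16\sqrt b)$.*

*(a) Leaves. For any $\mu$, the pair consisting of $\mu$ and the instance that swaps $x^\star$ with its best sibling requires $c_\ell\Delta_{\rm sib}^{-2}$.*

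*(b) Structure. Let $L\le1$, and let $\mu\le1/2$ oscillate by at most $a(v)/2$ on every cell $v$. Some family of instances without violation cells requires $S_0(\mu)/D$. Each member agrees with $\mu$ outside one cell, and its values of $S_0$ and $H(\mathsf{smooth},1,0)$ are at most $C$ times those of $\mu$.*

*(c) Prices. Let $K\ge b$ be a power of $b$. For $j\le K$, take positive gaps $\Delta_{j,1},\dots,\Delta_{j,b}\le1/8$ with $\Delta_{j,i+1}\ge6b\Delta_{j,i}$. Let $\pi_j$ be their price, and suppose $\max_j\pi_j\le\frac12\sum_j\pi_j$. In each case below there are bottom cells $u_1,\dots,u_K$ and a family $\mu^1,\dots,\mu^K$ requiring $\sum_j\pi_j$. Under $\mu^j$ the optimum is in $u_j$, and each other $u_k$ has exactly the gaps $\Delta_{k,1},\dots,\Delta_{k,b}$.*

- *If $N\ge bK/\gamma$ and all $\Delta_{j,b}\ge4b\gamma$, the instances have $K$ discontinuities, one in each violation cell $u_j$, and satisfy the margin assumption.*
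- *If $N=bK$ and all $\Delta_{j,b}\le a_{D-1}/2$, the instances have no violation cells.*

*(d) Detection. Let $\gamma\le1/(16b)$, $K\ge\gamma^{-4}$ and $N\ge K^2b^{r+2}/\gamma$. There is a family requiring $Kb^r\tau(\gamma)$ whose members have at most $K$ discontinuities, have $\Delta\ge3/8$, and admit the plan $(\mathsf{jump},\gamma,r)$.*

*Remark.* Part (b) shows that the structural cost is necessary near every sufficiently smooth instance. In (c), any sorted list of gaps meets the size and separation conditions after each gap is changed by a constant factor. In this sense no smaller function of the gaps can replace $\pi$. Part (d) shows that $r$ consecutive invisible levels can cost a factor $b^r$.

**Corollary 2.** *Let $L\le1/(16\sqrt b)$, $0<\epsilon\le\gamma\le c$, $K\ge b$ and $N\ge bK/\gamma$. Consider the instances with at most $K$ discontinuities, margin $\gamma$, gap $\Delta\ge\epsilon$, and $u^\star$ a violation cell. The minimax budget for error below $1/4$ on this class is*
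$$H^\circ=\frac{c_\ell}{\epsilon_b^2}+\frac K{\epsilon^2}\min\Big\{c_\ell,\ \frac{c_p}{\gamma^2\epsilon^{2b-4}}\Big\},\qquad\epsilon_b=\begin{cases}\gamma&b=2,\\ \epsilon&b\ge3,\end{cases}$$
*up to factors polylogarithmic in $N$ and $H^\circ/c_p$.*

## 4 Related Work

**Multi-fidelity tree search.** The model and the strategy of flagging violations are due to Jerge and Jana (2026). Bartlett et al. (2019) and Fiegel et al. (2020) adapt to unknown local smoothness, the latter with several fidelities and minimax lower bounds. Chen and Chen (2026) study two-fidelity identification in minimax trees, where the cheap oracle is deterministic and has a known bias envelope. Reddy et al. (2023) sample random arms from groups, but the chosen arm is revealed. The product in $\pi$ arises because our probes are unlabeled.

**Mixtures and detection.** Theorem 1 is a one-sided confidence version of the moment method for uniform mixtures (Hundrieser et al., 2025). Moment matching, on which Lemma 3 and Theorem 3(c) rest, is also standard there and in Wu and Yang (2020). What is new here is the resulting price in a two-fidelity search. The leaf test in Lemma 1 uses Levin's work investment strategy (Goldreich, 2014). Graf and Thuot (2026) use multiscale tests to locate change points under bandit feedback, with one fidelity.

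**Fixed-budget methods.** Our use of optimism for identification follows UCB-E (Audibert et al., 2010). Dividing a budget among guessed parameters appears in Grill et al. (2015) and in the fixed-confidence to fixed-budget reduction of Balagopalan et al. (2026).

## 5 Discussion

Expensive evaluations are indispensable only for separating the best leaf from its siblings. Every other bottom cell can be discarded at the smaller of a leaf price and a probe price. A margin is useful only along the path to the optimum, and its absence raises the complexity without creating an error floor.

Our constants can grow rapidly with $b$ and $\sigma$, and we report no experiments. Parts (c) and (d) of Theorem 3 concern constructed families, so we do not claim that $H$ is optimal on every instance. We do not address cumulative regret.

# Appendix

## A The Certificate and the Detector

### A.1 Proof of Theorem 1

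**Step 1: Estimating the polynomial.** Apply Hoeffding's inequality to the real and imaginary parts of $e^{\mathrm ikX}$ for $k\le b$. With probability at least $1-e^{-z}$, all $b$ power sums are estimated from $n$ probes within $C\sqrt{z/n}$. The true sums lie in the disc of radius $b$, so projection does not increase the errors.

By Newton's identities, the coefficients of a monic polynomial of degree $b$ are fixed polynomials in the first $b$ power sums. These are Lipschitz on the product of the discs. For $n\ge Cz/\varepsilon^2$ we therefore have $|\hat P-P_u|\le\varepsilon$ on the unit circle.

**Step 2: Reading off the bounds.** On this event $|\hat P(e^{\mathrm i\mu(x)})|\le\varepsilon$ for each $x\in u$, so $\hat M\ge\mu(x)$. Also $|P_u(e^{\mathrm i\hat M})|\le2\varepsilon$. The product bound follows from $|e^{\mathrm i\theta}-e^{\mathrm iy}|\ge|\theta-y|/2$ for $\theta,y\in[0,1]$. ∎

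### A.2 Proof of Lemma 1

Write $a=a(v)$ and $s=s(v)$. It suffices to give tests with error at most $1/4$. By Hoeffding's inequality, the majority of $\lceil8z\rceil$ repetitions then has error at most $e^{-z}$.

**Step 1: The probe test.** For independent probes $X,X'$, the variable $(X-X')^2/2-\sigma^2$ has mean $s^2$ and variance at most $C$. A smooth cell has $s^2\le a^2$, and a visible cell has $s^2\ge a^2+\gamma^2$. Average $\lceil C\gamma^{-4}\rceil$ copies and flag if the average exceeds $a^2+\gamma^2/2$. Chebyshev's inequality bounds the error by $1/4$.

**Step 2: A scale at which leaves differ.** For independent uniform leaves $x,x'$ of $v$, let $W=(|\mu(x)-\mu(x')|-a)_+$. In a smooth cell $W=0$. In a visible cell, the triangle inequality in $L^2$ gives
$$\|W\|_2\ge\sqrt2s-a\ge\sqrt2\gamma.$$
Let $J=\lceil\log(2/\gamma)\rceil$ and $t_j=2^j\gamma$ for $0\le j<J$. Since $W\le1$,
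$$W^2\le\gamma^2+\sum_{j<J}4t_j^2\,\mathbf 1\{W\ge t_j\}.$$
Taking expectations, a visible cell has some $j$ with $\mathbb P(W\ge t_j)\ge1/(4^{j+1}J)$.

**Step 3: The leaf test.** For each $j<J$, draw $12\cdot4^jJ$ pairs and evaluate both members $\lceil CJ/t_j^2\rceil$ times. Flag if some pair has an absolute empirical difference above $a+t_j/2$.

There are at most $4^{J+1}J$ pairs. For large $C$, a Gaussian tail bound shows that with probability at least $7/8$, every difference is estimated with error less than its $t_j/2$. On this event a smooth cell is not flagged. A visible cell is flagged unless no pair at the scale from Step 2 has $W\ge t_j$, which has probability at most $e^{-3}<1/8$. Since $t_j<2$, the cost is at most $Cc_\ell J^3/\gamma^2$. ∎

## B Analysis of the Search

### B.1 A Single Search

**Proposition 1.** *There are constants $C_1,C_2$ such that the following holds. If $\alpha$ is admissible, $z\ge1$ and $c_p2^q\ge C_1G(\alpha)$, then with probability at least $1-CN(q+1)e^{-z}$, $\mathrm{Search}(\alpha,q,z)$ returns $u^\star$ at cost at most $C_2zc_p2^q$.*

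*Proof.* We define *accurate* operations as follows.

- A test is accurate if it neither flags a smooth cell nor misses a visible one.
- Coarse stage $k$ is accurate if $|\hat f-f(v)|\le2^{-k}$.
- A fine stage is accurate if the conclusion of Theorem 1 holds and any leaf estimates are within $\varepsilon'$.

Given the past, each operation is inaccurate with probability at most $2e^{-z}$. For coarse stages, this uses that a centered probe is sub-Gaussian with variance proxy $\sigma^2+1/4$. Steps 1–4 hold for as long as all previous operations have been accurate.

**Step 1: Tracing.** Flagged cells are violation cells, and so are their ancestors. Hence every open cell lies in $\mathcal O_r$. At most $1+b|\mathcal O_r|$ cells are tested, at total cost at most $CzT$. By induction from the root, a cell is open whenever it and all its ancestors are covered.

**Step 2: Optimism.** Under a jump plan, $u^\star$ is open and is activated as a fine cell.

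Under a smooth plan, all violation cells containing $x^\star$ are open. Consider the first cell on the path to $x^\star$ that is a bottom cell or is not open. It is activated, and it is smooth, as are the cells below it.

In both cases, some active cell always contains $x^\star$ and is either fine or smooth. By accuracy its index is at least $\mu^\star$. Thus every selected cell has $U\ge\mu^\star$.

**Step 3: Coarse cells.** If $v$ is selected after coarse stage $k$, then $g(v)\le2\cdot2^{-k}+a(v)$.

If rule 1 applies, this gives $v\in\mathcal A$. Consequently all coarse cells lie in $\mathcal V_r$, and under a smooth plan all fine cells lie in $\mathcal A$.

Otherwise $a(v)<2^{-k}$. So stage $k+1$ is run only if
$$4^k\le9\max\{a(v),g(v)\}^{-2}. \tag{2}$$
Stage costs grow geometrically and $\max\{a(v),g(v)\}\le1$. All coarse stages together therefore cost at most $CzS_r$.

**Step 4: Fine cells.** Suppose $u\ne u^\star$ is selected after fine stage $k$. Then $\hat M\ge\mu^\star$, and Theorem 1 gives
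$$\prod_{x\in u}\Delta_x\le2^{b+1}2^{-k/2}.$$
Moreover, either $\varepsilon'>1$, or the leaf estimates give $\min_{x\in u}\Delta_x\le2\varepsilon'$. Both alternatives imply $c_p2^k\le4c_\ell\sum_{x\in u}\Delta_x^{-2}$. Combining the two bounds,
$$c_p2^k\le4^{b+1}\pi(u). \tag{3}$$
The fine stages of $u$ thus cost at most $Cz\pi(u)$.

By Steps 1 and 3, $\pi(u)$ is a summand of $G(\alpha)$. For $C_1>4^{b+1}$, inequality (3) forces $k<q$, so $u$ is never returned. The fine stages of $u^\star$ cost at most $Czc_p2^q$.

**Step 5: Conclusion.** If all operations are accurate, only finitely many stages and replacements can occur. The search then returns $u^\star$, at cost at most $Cz(G(\alpha)+c_p2^q)\le C_2zc_p2^q$.

Up to and including the first inaccurate operation, each cell receives at most one test and $q+1$ fine stages. By (2), it also receives at most $q+2$ coarse stages. A union bound over these at most $CN(q+1)$ operations finishes the proof. ∎

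### B.2 Proof of Theorem 2

**Step 1: One search succeeds.** Fix an admissible plan and write $H=H(\alpha)$. Round $\gamma$ down to $2^{-j}>\gamma/2$. This preserves admissibility and increases $G$ by at most a constant factor.

For a large constant $C_3$, take the least $q$ with $c_p2^q\ge C_3H$. The corresponding search has $1/\omega\le C\Lambda$ and $z\ge\kappa B/(\Lambda H)$. If $z<1$, the claimed bound is trivial. Otherwise the search is executed with budget $\omega B=C_2zc_p2^q$. By Proposition 1, it returns $u^\star$ except with probability $CN(q+1)e^{-z}$.

**Step 2: The optimum wins every remaining race.** The race after this search and all later races have weight at least $\omega$. There are at most $1/\omega$ of them. Since $\omega B\ge C_2C_3zc_\ell\Delta^{-2}$, each uses $n\ge4\sigma^2z\Delta^{-2}$ evaluations per leaf when $C_3$ is large. If $x^\star$ takes part in such a race, it loses with probability at most
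$$b\exp\big(-n\Delta^2/(4\sigma^2)\big)\le be^{-z}.$$
The total error is at most $(CN(q+1)+b/\omega)e^{-z}$, which proves (a).

**Step 3: Known parameters.** Take the least $q$ with $c_p2^q\ge C_3\bar H$, and set $z=B/(2C_2c_p2^q)$. Again we may assume $z\ge1$. Spend at most $B/2$ on one search, and at most $B/2$ on a race among the leaves of its output. On success this race involves only $x^\star$ and its siblings, so Step 2 applies with $\Delta_{\rm sib}$ in place of $\Delta$. This proves (b). ∎

### B.3 Proof of Corollary 1

For the plan $(\mathsf{jump},1,D)$, we have $T\le Nc_p\le2\sigma^{-2}H_{\rm blind}$. Each of $c_\ell\Delta^{-2}$ and $\Pi(\mathcal O_D)$ is at most $\sigma^{-2}H_{\rm blind}$.

For the second claim, every violation bottom cell contains a discontinuity and so lies in some $C_k$. Bound each price by its leaf term. The term $c_\ell\Delta^{-2}$ is the contribution of $x^\star$ to $\sigma^{-2}\sum_kc_\ell h_k$. Finally, use $|\mathcal O_0|\le KD$. ∎

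## C Lower Bounds

### C.1 Tools

A probe of any cell can be simulated at equal cost by probing a uniformly chosen bottom cell within it. We may therefore assume that every query is to a leaf or a bottom cell. Write $\mathrm{KL}_e(\nu,\mu)$ for the divergence between the answers to query $e$ under two mean functions. If they differ by at most $t$ on the queried leaves, convexity gives $\mathrm{KL}_e\le t^2/(2\sigma^2)$.

**Lemma 2.** *Let $\mu^1,\dots,\mu^m$ have distinct best leaves $x_j$, and let $p$ be a probability vector with all $p_j\le1/2$. Suppose some mean function $\nu$ satisfies*
$$\sum_jp_j\mathrm{KL}_e(\nu,\mu^j)\le C\,\mathrm{cost}(e)/H_0\quad\text{for every query }e.$$
*Then the family requires $H_0$.*

*Proof.* Let $B\le H_0/(8C)$. By the chain rule, the transcript laws satisfy $\sum_jp_j\mathrm{KL}(\mathbb P_\nu\|\mathbb P_j)\le CB/H_0\le1/8$. Pinsker's and Jensen's inequalities give
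$$\sum_jp_j\mathbb P_j(\hat x=x_j)\le\sum_jp_j\mathbb P_\nu(\hat x=x_j)+\tfrac14\le\tfrac34.\qquad∎$$

**Lemma 3.** *For $y\in[0,1]^b$, put $R_y(t)=\prod_i(t-y_i)$. If $|R_y-R_{y'}|\le\eta$ on the circle $|t|=2$, then the probe laws of bottom cells with means $y$ and $y'$ have divergence at most $C\eta^2$.*

*Proof.* Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density, extended to an entire function. By the residue theorem, the probe density is
$$p_y(x)=\frac1{2\pi\mathrm ib}\oint_{|t|=2}\varphi(x-t)\frac{R_y'(t)}{R_y(t)}\,dt .$$
On the circle, both polynomials have modulus in $[1,3^b]$ and bounded derivatives. Equivalence of norms on polynomials of degree at most $b$ gives $|R_y'-R_{y'}'|\le C\eta$. The two logarithmic derivatives therefore differ by at most $C\eta$, and
$$|p_y(x)-p_{y'}(x)|\le C\eta\,e^{(-x^2+4|x|)/(2\sigma^2)}.$$
Also $p_{y'}(x)\ge ce^{(-x^2-2|x|)/(2\sigma^2)}$. Hence
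$$\mathrm{KL}\le\int\frac{(p_y-p_{y'})^2}{p_{y'}}\le C\eta^2\int e^{(-x^2+10|x|)/(2\sigma^2)}\,dx\le C\eta^2.\qquad∎$$

**Variance bounds.** If two sets of leaves have relative sizes $p,p'$ in a cell, and their means differ pairwise by at least $t>0$, then
$$s^2\ge pp't^2. \tag{4}$$
This follows from $2s^2=\mathbb E(\mu(x)-\mu(x'))^2$. Also, the variance of a cell is at least the average variance of its bottom cells.

**The frame.** Let $L,\gamma\le1/(16\sqrt b)$, and let $w$ be a cell of level $h$ with $b^h\ge1/\gamma$. Suppose the means in $w$ are at least $1/4$. Give the siblings of $w$ the constant value $0$ and the siblings of its parent the constant value $1/4$. Continue alternating up to the root.

Each proper ancestor of $w$ then contains sets of relative sizes at least $1/2$ and $1/(2b)$ whose means differ by at least $1/4$. By (4), it has $s\ge1/(8\sqrt b)\ge L+\gamma$ and is $\gamma$-visible. Cells disjoint from $w$ are constant. Cells within $w$ have $a\le\gamma$, so they are $\gamma$-visible whenever $s\ge2\gamma$.

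### C.2 Proof of Theorem 3

**Part (a).** This is the permutation argument of Jerge and Jana. The swap changes no probe law, and a leaf evaluation has divergence at most $\Delta_{\rm sib}^2/(2\sigma^2)$. Apply Lemma 2 with $\nu=\mu$ and equal weights.

**Part (b), Step 1: Choosing a level.** Let $n_\ell\ge1$ count the cells of $\mathcal A$ at level $\ell$. In an instance without violation cells, the parent of such a cell has $g\le3a_\ell+a_{\ell-1}\le3a_{\ell-1}$. So $\mathcal A\subseteq\mathcal V_0$, and
$$cS_0\le c_p\sum_{\ell<D}n_\ell a_\ell^{-2}\le CS_0. \tag{5}$$
Choose $\ell$ maximizing $n_\ell a_\ell^{-2}$. If $n_\ell<2b^3$, then
$$S_0/D\le Cc_pa_{D-1}^{-2}\le Cc_\ell\Delta_{\rm sib}^{-2},$$
and part (a) suffices. Otherwise put $k=\ell-3$. The cells counted by $n_\ell$ have $m\ge n_\ell/b^3\ge2$ distinct ancestors $v_1,\dots,v_m$ at level $k$.

**Step 2: Moving the optimum.** Let $v^\star$ be the level-$k$ ancestor of $x^\star$. Define $\mu^j$ by overwriting $v_j$ with a copy of $\mu|_{v^\star}+a_\ell$. Its means lie in $[0,1]$, and its unique best leaf is in $v_j$.

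The old values on $v_j$ lie in $[\mu^\star-3a_\ell-a_k/2,\ \mu^\star]$. The new ones lie in $[\mu^\star+a_\ell-a_k/2,\ \mu^\star+a_\ell]$. Since $a_\ell\le a_k/8$, no value changes by more than $a_k$. An ancestor at level $k'<k$ therefore has oscillation at most $a_{k'}/2+a_k\le a_{k'}$. Thus $\mu^j$ has no violation cells.

Each query meets at most one $v_j$, where its divergence is at most $a_k^2/(2\sigma^2)$. By Lemma 2 with $\nu=\mu$ and uniform weights, the family requires $mc_pa_k^{-2}\ge cS_0/D$.

**Step 3: The new instances are no harder.** A near-optimal cell of $\mu^j$ is a proper ancestor of $v_j$, a copy of a near-optimal cell of $\mu$, or an unchanged near-optimal cell of $\mu$. Hence each level count at most doubles, and (5) controls $S_0$.

The top gap is at least $\min\{\Delta,a_\ell\}=\Delta$. Copied bottom cells keep their gaps, and unchanged ones have larger gaps. If the old $u^\star$ survives, its price is at most $bc_\ell\Delta^{-2}$. So $H(\mathsf{smooth},1,0)$ grows by at most a constant factor.

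**Part (c), Step 1: Two cells that probes confuse.** Fix $j$ and write $\Delta_i=\Delta_{j,i}$. Let
$$P(t)=\prod_{i=1}^b(t+\Delta_i),\qquad Q(t)=P(t)-P(0).$$
For $i\ge2$ and $t=-\Delta_i\pm2\Delta_1$, the separation of the gaps gives
$$|P(t)|\ge2\Delta_1\Big(1-\frac1{2b}\Big)^{b-1}\prod_{k\ne i}\max\{\Delta_i,\Delta_k\}>\Delta_1\Delta_2\cdots\Delta_b=P(0).$$
The polynomial $P$ has exactly one root between these two points, so it changes sign there. By the display, $Q$ does too. These $b-1$ intervals are disjoint and negative. The roots of $Q$ are therefore $\xi_1=0$ and real numbers $\xi_i<0$ with $|\xi_i+\Delta_i|\le2\Delta_1$.

Call $(1/2-\Delta_i)_i$ the *low* means and $(1/2+\xi_i)_i$ the *high* means. Both lie in $[1/4,1/2]$. A leaf evaluation distinguishes them with divergence at most $C\Delta_1^2$. Their polynomials differ by the constant $P(0)$, so by Lemma 3 a probe has divergence at most $C\prod_i\Delta_i^2$. In both cases the divergence is at most $C\,\mathrm{cost}(e)/\pi_j$.

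**Step 2: Hiding the high cell.** Let $w$ be a cell with exactly $K$ bottom cells $u_1,\dots,u_K$. Under $\nu$, give each its low means. Under $\mu^j$, change $u_j$ to its high means.

In the first case, surround $w$ with the frame, which is allowed because $N/(bK)\ge1/\gamma$. Each $u_j$ has two leaves differing by at least $\Delta_{j,b}/2\ge2b\gamma$. By the variance bounds, every cell within $w$ has $s\ge2\gamma$, so the margin assumption holds. One leaf from each $u_j$ gives a set that meets every violation cell.

In the second case, $w$ is the root and the total oscillation is at most $a_{D-1}$.

Now take $p_j=\pi_j/\sum_k\pi_k$. A query in $u_j$ has weighted divergence at most $C\,\mathrm{cost}(e)/\sum_k\pi_k$, and a query outside $w$ has none. Lemma 2 applies.

**Part (d), Step 1: Construction.** Let $K'=b^k$ be the largest power of $b$ not exceeding $K/2$. Put the frame around a cell $w$ of level $h=D-2k-r-2$. The hypothesis on $N$ gives $b^h\ge1/\gamma$.

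Call the $K'$ cells of level $h+k$ in $w$ *forks*. In each fork, let $\nu$ equal $1/2$ on the first child and $1/4$ on the others. The first children contain $K'b^r$ cells of level $h+k+r+1$, which we call *sites*. Each site contains $K'$ bottom cells.

An instance is indexed by a site $v$ and a bottom cell $u\subseteq v$. In every bottom cell of $v$, move the first two means to $1/2+b\gamma$ and $1/2-b\gamma$. Then raise the first mean in $u$ to $1$.

The top gap is at least $3/8$. One leaf per fork and one per bottom cell of $v$ meet every nonconstant cell, so there are at most $K$ discontinuities. By the variance bounds, $s\ge2\gamma$ on all cells from $w$ down to the forks, and on all cells within $v$. Only $r$ levels lie strictly between a fork and a site. Thus $(\mathsf{jump},\gamma,r)$ is admissible.

**Step 2: Information.** Draw $(v,u)$ uniformly. A fixed bottom cell lies in $v$ with probability at most $1/(K'b^r)$. If it does and is not $u$, a leaf evaluation there has divergence at most $C\gamma^2$. Its polynomial changes by $b^2\gamma^2(t-1/2)^{b-2}$, so a probe has divergence at most $C\gamma^4$.

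The cell equals $u$ with probability at most $1/(K'^2b^r)$, and the divergence is then at most $C$. Since $1/K'\le2b/K\le2b\gamma^4$, every query has average divergence at most $C\,\mathrm{cost}(e)/(Kb^r\tau(\gamma))$. Lemma 2 completes the proof. ∎

### C.3 Proof of Corollary 2

Put $\pi^\circ=\min\{c_\ell\epsilon^{-2},\ c_p\gamma^{-2}\epsilon^{-2(b-1)}\}$, so that $H^\circ=c_\ell\epsilon_b^{-2}+K\pi^\circ$.

**Step 1: Upper bound.** The plan $(\mathsf{jump},\gamma,0)$ is admissible throughout the class. A violation bottom cell has oscillation at least $2s\ge2\gamma$. This gives $\Delta_{\rm sib}\ge\gamma$ when $b=2$, so $\Delta_{\rm sib}\ge\epsilon_b$ for every $b$.

Each violation bottom cell $u\ne u^\star$ has all gaps at least $\epsilon$ and one gap at least $\gamma$. Hence $\pi(u)\le b\pi^\circ$. Also $\tau(\gamma)\le\pi^\circ$, because $\epsilon\le\gamma$. Apply Theorem 2(b) with $\bar H=CD\log^3(2/\gamma)H^\circ$, and note that $D\le\log N$ and $1/\gamma\le N$.

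**Step 2: Lower bound.** Round $K$ down to a power of $b$. Use the first case of Theorem 3(c) with
$$\Delta_{j,i}=(6b)^{i-1}\epsilon\quad(i<b),\qquad\Delta_{j,b}=(6b)^{b-1}\gamma.$$
For $\gamma\le c$, these instances belong to the class and require $K\pi^\circ$.

Next, put the frame around a single bottom cell. Give two of its leaves the means $1/2$ and $1/2-2b\gamma$, and give the other $b-2$ leaves the mean $1/2-\epsilon$. This instance and its sibling swap belong to the class and have $\Delta_{\rm sib}\le2b\epsilon_b$. By Theorem 3(a), they require $c_\ell\epsilon_b^{-2}$. The larger of the two requirements is at least $H^\circ/2$. ∎
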